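# DECISION MAKING AT THE RATE $n^{-1/2}$ FOR A STATIONARY MARKOV CHAIN OBSERVED THROUGH A KNOWN IDENTIFIABLE CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary Markov chain with $r$ states and unknown transition matrix is observed through a known memoryless channel. The $r$ output laws are linearly independent, with modulus of independence $\gamma$. At time $n$ one of finitely many actions is taken, at a loss in $[0,1]$ which depends on the current state.

We construct a rule whose expected loss exceeds that of a decision maker who knows the transition matrix by at most $C(r/\gamma)\sqrt{\log(2/\gamma)/n}$. The constant $C$ is absolute, and no positivity, irreducibility or mixing condition is imposed on the chain. For every $r\ge2$ and $\gamma\le1/2$ there are a channel and a loss for which this bound, when less than one, is sharp up to the factor $\sqrt{\log(2/\gamma)}$. We also show that the posterior law computed from any consistent estimates merges in probability with the true one. This answers a question of Raviv.

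## INTRODUCTION AND SUMMARY

Raviv [1] considered decisions about the hidden state of a regular Markov chain whose transition matrix $P$ is unknown. He assumed the conditional laws of the observations to be known and linearly independent. His main result is that the expected loss of an adaptive rule can be made to approach the limit attainable when $P$ is known. It gives no rate and no uniformity in $P$.

Under the same condition on the observations, and for losses in $[0,1]$, we obtain the bound

$$
C\,\frac r\gamma\sqrt{\frac{\log(2/\gamma)}{n}} \tag{1}
$$

on the excess loss at time $n$, simultaneously for all stationary chains. An example gives a matching lower bound for each fixed $\gamma\le 1/2$. For such $\gamma$, the minimax excess loss, taken for the worst channel and loss, therefore has the exact order $\min(1,r/\sqrt n)$.

Sec. I states the problem and bounds the effect of filtering with a wrong matrix. Sec. II constructs weighted lists of predictors, one of which is usually within a small multiple of $r/\sqrt n$ of the true predictor. The cost of naming that member does not grow with $n$. Sec. III combines the lists into a single rule and proves (1) as Theorem 3.2. It then settles, in probability, the convergence question raised in Eq. (63) of [1], and ends with the example.

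The problem descends from Robbins' empirical Bayes theory [2]. Asymptotically optimal filters for wider classes of sources were given by Weissman et al. [3] and by Moon and Weissman [4]. The bounds of De Castro, Gassiat and Le Corff [5] yield the rate $n^{-1/2}$ when all transition probabilities are positive, with constants that diverge as the smallest of them tends to zero.

The closest result that is uniform in $P$ is due to Han, Jiang and Wu [6]. Their bound for prediction in relative entropy, followed by Pinsker's inequality and inversion of the channel, gives $C(r/\gamma)\sqrt{\log(n/r^2)/n}$ for $n\ge Cr^2$. The logarithm is unavoidable in relative entropy, even for a directly observed chain with three or more states [7]. Thus (1), which removes it, cannot be obtained by sharpening that bound. Other borrowed ideas are credited where they are used.

## I. FORMULATION OF THE PROBLEM

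### A. NOTATION

Let $(\lambda_t)_{t\in\mathbb Z}$ be a stationary Markov chain on $\{1,\dots,r\}$, $r\ge2$, with transition matrix $P$ and marginal law $\pi$. The pair $(\pi,P)$ is unknown and is subject only to $\pi P=\pi$. Row $i$ of $P$ is written $P(i)$.

Given the states, the observations $x_t$ are independent, and $x_t$ has the known law $F_{\lambda_t}$ on some measurable space. Put $\mu=\sum_iF_i$, and choose densities $f_i=dF_i/d\mu\ge0$ with $\sum_if_i=1$. For a row vector $v$ write $vf=\sum_iv_if_i$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a vector or the $L^1(\mu)$ norm of a function. Define

$$
\gamma=\min_{v\ne0}\frac{\|vf\|}{\|v\|}\le1 .
$$

We assume throughout that $\gamma>0$. This says that the $f_i$ are linearly independent, which is the condition of [1]. The number $\gamma$ is a variant of the "value of observation" of [8].

Let $D(x)=\operatorname{diag}(f_1(x),\dots,f_r(x))$. For a probability vector $b$, let $B(b,x)=bD(x)/bf(x)$, with $B(b,x)=b$ if $bf(x)=0$. The *predictor computed from* $(v,P')$ starts at $v$ and is updated by $b\mapsto B(b,x)P'$ after each observation $x$.

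We write $x_s^t=(x_s,\dots,x_t)$ and $\mathcal H_t=\sigma(\lambda_1^t,x_1^{t-1})$. For a fixed horizon $n$ we put

$$
\delta=\frac r{\sqrt n},\qquad \langle v\rangle=\min\Big(1,\frac{\|v\|}\delta\Big),\qquad \overline E\,Y_t=\frac1n\sum_{t=1}^nEY_t .
$$

The quantity $\langle v\rangle$ is subadditive and is at most $(\|v\|/\delta)^{1/2}$. The letter $C$ stands for absolute constants.

### B. DECISIONS WHEN $P$ IS KNOWN

The action set is finite, and action $a$ in state $i$ costs $L(a,i)\in[0,1]$. A rule $\hat a=\hat a(x_1^n)$ has risk $R_n(\hat a,P)=EL(\hat a,\lambda_n)$. The dependence on $\pi$ is suppressed.

Let $b_t$ and $b_t^\infty$ be the laws of $\lambda_t$ given $x_1^{t-1}$ and given $x_{-\infty}^{t-1}$. Put $\beta_t=B(b_t,x_t)$ and $\beta_t^\infty=B(b_t^\infty,x_t)$. An action is *Bayes against* $\beta$ if it minimizes $\sum_i\beta(i)L(a,i)$. The least risk at time $n$, and the least risk when the whole past is available, are

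$$
R_n(P)=E\min_a\sum_i\beta_n(i)L(a,i),\qquad R(P)=E\min_a\sum_i\beta_n^\infty(i)L(a,i).
$$

By stationarity and martingale convergence, $R_n(P)$ decreases to $R(P)$.

### C. DECISIONS WHEN $P$ IS UNKNOWN

Asymptotic optimality in the sense of [1] means that $R_n(\hat a,P)-R(P)\to0$. We shall bound this difference, and with it the smaller difference $R_n(\hat a,P)-R_n(P)$. It is enough to predict the next observation well, as in [3].

**Lemma 1.1:** Let $\hat b$ be a probability vector depending on $x_1^{n-1}$, and let $\hat a$ be Bayes against $\hat\beta=B(\hat b,x_n)$. Then

$$
R_n(\hat a,P)-R(P)\le E\|\hat\beta-\beta_n^\infty\|\le\frac2\gamma E\|(\hat b-b_n^\infty)f\| .
$$

**Proof:** If $a$ is Bayes against $\beta$, then

$$
\sum_i\beta(i)[L(\hat a,i)-L(a,i)]\le\sum_i(\beta-\hat\beta)(i)[L(\hat a,i)-L(a,i)]\le\|\beta-\hat\beta\| . \tag{2}
$$

This gives the first inequality. Next,

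$$
bf(x)\,[B(b,x)-B(b',x)]=(b-b')D(x)+(b'-b)f(x)\,B(b',x),
$$

so that

$$
bf(x)\,\|B(b,x)-B(b',x)\|\le2\,|b-b'|f(x). \tag{3}
$$

Integrate (3) with $b=b_n^\infty$ and $b'=\hat b$, and use the definition of $\gamma$. Q.E.D.

### D. THE EFFECT OF A WRONG MATRIX

Golowich, Moitra and Rohatgi [9] proved that an observable filter forgets its initial law at a rate $1-c\gamma^4$, for arbitrary transitions. We need a form of their result suited to unnormalized filters. Put

$$
d_u(v)=\min_{c\in\mathbb R}\|v-cu\|,\qquad \rho=1-\gamma^4/32 .
$$

The function $d_u$ is a seminorm. If $u$ is a probability vector and $v\ge0$ is nonzero, then $|\,\|v\|-c\,|\le\|v-cu\|$ for every $c$. Hence

$$
\big\|\,v/\|v\|-u\,\big\|\le2d_u(v)/\|v\| . \tag{4}
$$

**Lemma 1.2:** For every probability vector $u$ and every vector $v$,

$$
\int\big[uf(x)\,d_{uD(x)}(vD(x))\big]^{1/2}d\mu(x)\le\rho\,d_u(v)^{1/2}.
$$

**Proof:** Call the integral $I$. Subtracting a multiple of $u$ from $v$ changes neither side. Apart from the trivial case $d_u(v)=0$, we may therefore assume $\|v\|=d_u(v)=1$. Put $w=u-|v|$.

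Suppose $\|w\|\ge\gamma/2$. The densities $p=uf$ and $q=|v|f$ then satisfy $\|p-q\|\ge\gamma^2/2$. Taking $c=0$ and using Le Cam's inequality,

$$
I^2\le\Big(\int\sqrt{pq}\,d\mu\Big)^2\le1-\tfrac14\|p-q\|^2\le1-\gamma^4/16 .
$$

Suppose $\|w\|<\gamma/2$. Since $v+u=2v^++w$ and $v-u=-2v^--w$, the choices $c=\pm1$ give

$$
d_{uD}(vD)\le2\min(v^+f,v^-f)+|w|f=|v|f-|vf|+|w|f .
$$

The right side has integral at most $1-\gamma/2$. By the Schwarz inequality, $I^2\le1-\gamma/2$. In both cases $I\le\rho$. Q.E.D.

**Lemma 1.3:** Let a chain with matrix $P$ start at time $0$ from an arbitrary law $u_0$, and let $u_s$ be its true predictor. Let $b'_s$ be the predictor computed from a fixed probability vector $v_0$ and a fixed stochastic matrix $P'$. Put

$$
v_{s+1}=\frac{v_sD(x_s)P'}{u_sf(x_s)},\qquad e_s=E\|P'(\lambda_s)-P(\lambda_s)\| .
$$

Then

$$
E\,d_{u_m}(v_m)^{1/2}\le\rho^m+\sum_{s<m}\rho^{m-1-s}\sqrt{2e_s}, \tag{5}
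$$

$$
E\langle b'_m-u_m\rangle\le\frac2{\sqrt\delta}\Big(\rho^m+\sum_{s<m}\rho^{m-1-s}\sqrt{2e_s}\Big)+2\|v_0-u_0\|+2\sum_{s<m}e_s . \tag{6}
$$

**Proof:** Fix $s$, and write $\beta=B(u_s,x_s)$ and $y=v_sD(x_s)/u_sf(x_s)$. Given the past observations, $x_s$ has density $u_sf$. Therefore

$$
E\|y\|\le E\|v_s\|\le1,\qquad E\|y-\beta\|\le E\|v_s-u_s\| ,
$$

where the bound $1$ follows by induction from $\|v_{s+1}\|=\|y\|$. Lemma 1.2 gives $E\,d_\beta(y)^{1/2}\le\rho\,E\,d_{u_s}(v_s)^{1/2}$. Also $E\|\beta(P'-P)\|\le e_s$.

Let $c$ attain $d_\beta(y)$. Then $|c|\le2\|y\|$, and

$$
v_{s+1}-cu_{s+1}=(y-c\beta)P'+c\beta(P'-P).
$$

Hence $d_{u_{s+1}}(v_{s+1})\le d_\beta(y)+2\|y\|\,\|\beta(P'-P)\|$. Take square roots and expectations, and apply the Schwarz inequality to the last term. Since $d_{u_0}(v_0)\le1$, induction gives (5).

The same identity with $c=1$ gives $E\|v_m-u_m\|\le\|v_0-u_0\|+\sum_{s<m}e_s$. The probability that $\|v_m\|<1/2$ is at most twice this amount. On the complementary event $b'_m=v_m/\|v_m\|$, and (4) gives $\langle b'_m-u_m\rangle\le2(d_{u_m}(v_m)/\delta)^{1/2}$. This proves (6). Q.E.D.

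## II. THE ESTIMATION PROBLEM

In this section $\delta\le1/2$. A *forecast* is a sequence $(g_t)_{t\le n}$ of probability vectors in which $g_t$ is a measurable function of $x_1^{t-1}$. None of the forecasts defined below depends on $(\pi,P)$.

### A. A PRELIMINARY ESTIMATE

The first lemma is the usual compression argument; compare [6, 8].

**Lemma 2.1:** There is a finite set $\mathcal Q$ of forecasts, with $\log|\mathcal Q|\le Cr^2\log(1/\delta)$, such that for each $(\pi,P)$ some nonrandom member $g\in\mathcal Q$ satisfies

$$
\overline E\|(g_t-b_t)f\|\le2\delta^2 . \tag{7}
$$

There is also a single forecast $\bar b$ such that, for every $(\pi,P)$,

$$
\overline E\|(\bar b_t-b_t)f\|\le C\delta\sqrt{\log(1/\delta)} . \tag{8}
$$

**Proof:** Let $K=\lceil r/\delta^4\rceil$. Round a probability vector $p$ to the probability vector $p'$ proportional to $(\lceil Kp_i\rceil)_i$. Then $p\le(1+\delta^4)p'$. The number of possible $p'$ is at most $\binom{K+2r}r\le[e(\delta^{-4}+3)]^r$.

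Round $\pi$ and each row of $P$. Let $\mathcal Q$ consist of the predictors computed from all possible rounded pairs, indexed by those pairs. The relative entropy of the true law of $x_1^n$ with respect to its rounded version is at most $n\delta^4$. The chain rule and Pinsker's inequality give (7).

Let $\bar b_t$ be the law of $\lambda_t$ given $x_1^{t-1}$ under the uniform mixture of the rounded models. With respect to this mixture the relative entropy is at most $n\delta^4+\log|\mathcal Q|$. The same two steps give (8). Q.E.D.

### B. ESTIMATES OF THE ROWS OF $P$

As in [1], we use functions reciprocal to the $f_i$. We choose them so that their size does not depend on $r$. The next lemma is an instance of the extension property of 2-summing operators.

**Lemma 2.2:** There is a measurable $h=(h_1,\dots,h_r)$ with $\int h_if_j\,d\mu=1\{i=j\}$ and $\sum_ih_i(x)^2\le\gamma^{-2}$ for all $x$.

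**Proof:** For $\epsilon\in\{-1,1\}^r$, the functional $vf\mapsto\sum_i\epsilon_iv_i$ has norm at most $1/\gamma$. By the Hahn–Banach theorem there is a function $\psi_\epsilon$ with $|\psi_\epsilon|\le1/\gamma$ and $\int\psi_\epsilon f_j\,d\mu=\epsilon_j$ for all $j$. Put $h_i=2^{-r}\sum_\epsilon\epsilon_i\psi_\epsilon$. The first assertion follows from the orthonormality of the $\epsilon_i$, and the second is Bessel's inequality. Q.E.D.

Define

$$
S_i(t)=\sum_{s=1}^{t-1}h_i(x_s)h(x_{s+1}),\qquad N_i(t)=\sum_{s=1}^{t-1}1\{\lambda_s=i\},\qquad Z_i(t)=S_i(t)-N_i(t)P(i).
$$

Let $\nu(z)=z^+/\|z^+\|$, with $\nu(z)$ uniform if $z^+=0$. For a probability vector $p$ and $N>0$ we have $\|z^+-Np\|\le\|z-Np\|$, and consequently

$$
\|\nu(z)-p\|\le2\|z-Np\|/N . \tag{9}
$$

Without mixing, a state may first appear at any time. We therefore allow a limited amount of advice, which says when to start counting and how to correct the count. Sec. III will dispense with the advice.

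Fix $\eta\in[\delta,1/2]$, and put

$$
\ell=\lfloor\eta n/r^2\rfloor\ge1,\qquad \kappa=\eta^2\sqrt n/r .
$$

Call $1,1+\ell,1+2\ell,\dots$ *grid points*. A *description* $\sigma$ assigns to each state $i$ a vector $z_i\in\mathbb Z^r$ and two times $a_i,c_i$. Each time is either a grid point not exceeding $n$ or $\infty$. Give the descriptions the probability weights

$$
w(\sigma)\propto\exp\Big(-\gamma^2\eta^2\sum_i\|z_i\|\Big).
$$

For $t\le n$, a description and the observations $x_1^t$ determine a stochastic matrix:

$$
P_t^\sigma(i)=
\begin{cases}
\nu(S_i(c_i)-\kappa z_i),& t\ge c_i,\\
\nu(S_i(t)-S_i(a_i)),& a_i+\ell\le t<c_i,\\
\text{uniform},&\text{otherwise.}
\end{cases}
$$

**Lemma 2.3:** For each $(\pi,P)$ there are a random description $\sigma^*$, a random set $\mathcal E$ of at most $\eta n$ times, and $\mathcal H_{t+1}$-measurable stochastic matrices $P_t^*$, $1\le t\le n$, with the following properties. We have $P_t^*=P_t^{\sigma^*}$ for $t\notin\mathcal E$, and

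$$
E\log\frac1{w(\sigma^*)}\le Cr^2\log\frac1{\gamma\eta}. \tag{10}
$$

For every integer $j\ge0$,

$$
\overline E\,\|P_t^*(\lambda_{t+j})-P(\lambda_{t+j})\|\le C\gamma^{-2}\delta\sqrt\eta+\frac{(4j+2)r}n . \tag{11}
$$

**Proof:** *Two auxiliary bounds.* Put $q_i(l)=\int h_i^2f_l\,d\mu$ and $\bar q_i=\sum_l\pi_lq_i(l)$. By Lemma 2.2, $\sum_i\sqrt{\bar q_i}\le\sqrt r/\gamma$.

The increment $\xi_s=Z_i(s+1)-Z_i(s)$ is $\mathcal H_{s+2}$-measurable, and

$$
E(\xi_s\mid\mathcal H_s)=0,\qquad E(\|\xi_s\|_2^2\mid\mathcal H_s)\le\gamma^{-2}q_i(\lambda_s).
$$

Apply Doob's inequality to the even and the odd increments separately, and use $\|\cdot\|\le\sqrt r\,\|\cdot\|_2$. For stopping times $T\le T'$ of $(\mathcal H_s)$ this gives

$$
E\sup_{T\le t\le T'}\|Z_i(t)-Z_i(T)\|\le\frac3\gamma\Big(r\,E\sum_{T\le s<T'}q_i(\lambda_s)\Big)^{1/2}. \tag{12}
$$

The supremum is read as zero if $T=\infty$.

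Let $T_{i,k}$ be the time of the $k$th visit to $i$, counting from time $1$, or $\infty$ if there is none. States with $\pi_i=0$ are almost surely never visited. If $\pi_i>0$, then $i$ is recurrent. By the cycle formula for invariant laws, an excursion from $i$ spends expected time at most $\pi_l/\pi_i$ in state $l$. Hence, for every $q\ge0$,

$$
E\sum_{T_{i,1}\le s<T_{i,k}}q(\lambda_s)\le\frac k{\pi_i}\sum_l\pi_lq(l). \tag{13}
$$

*Choice of the description.* Let $\tau_i$ be the time of visit number $\lfloor\eta n\pi_i\rfloor+1$ to $i$. Let $a_i$ be the last grid point not exceeding $T_{i,1}$, and let $c_i$ be the first grid point greater than $\tau_i$. Replace either by $\infty$ if it is undefined or exceeds $n$. Obtain $z_i$ by rounding the coordinates of $Z_i(c_i)/\kappa$ toward zero, with $z_i=0$ if $c_i=\infty$. This defines $\sigma^*$.

By (12) with $T=1$ and $T'=n$,

$$
E\sum_i\|z_i\|\le\frac{3r\sqrt n}{\gamma^2\kappa}=\frac{3r^2}{\gamma^2\eta^2}.
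$$

The normalizing constant of $w$ is at most $(4r^2/\eta)^{2r}(3\gamma^{-2}\eta^{-2})^{r^2}$. This proves (10).

Let

$$
\mathcal E=\bigcup_i\big([T_{i,1},T_{i,1}+\ell)\cup[\tau_i,\tau_i+\ell)\big).
$$

It contains at most $2r\ell\le\eta n$ times. Set $P_t^*=P$ for $t\in\mathcal E$, and $P_t^*=P_t^{\sigma^*}$ otherwise. For $t\notin\mathcal E$, $t\le n$, exactly one of the following holds for each $i$:

(i) $t<T_{i,1}$, and $P_t^*(i)$ is uniform;

(ii) $T_{i,1}+\ell\le t<\tau_i$, and $P_t^*(i)=\nu(S_i(t)-S_i(a_i))$;

(iii) $t\ge\tau_i+\ell\ge c_i$, and $P_t^*(i)=\nu(S_i(c_i)-\kappa z_i)$.

The event $\{t\in\mathcal E\}$, the case which holds, and the resulting row are all determined by $(\lambda_1^t,x_1^t)$. Thus $P_t^*$ is $\mathcal H_{t+1}$-measurable.

*The error.* Fix $i$ with $\pi_i>0$. We bound the expected sum of $\|P_t^*(i)-P(i)\|$ over those $t\le n$ for which $\lambda_{t+j}=i$. Times in $\mathcal E$ contribute nothing. Index the other terms by the number $k$ for which $t+j=T_{i,k}$.

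The terms with $k\le2j+1$ contribute at most $4j+2$. For the remaining terms, $N_i(t)\ge k-j-1\ge k/2$, so case (i) does not occur.

In case (iii), $N_i(c_i)>\eta n\pi_i$ and $\|Z_i(c_i)-\kappa z_i\|\le\eta^2\sqrt n$. By (9) each term is at most $2\eta/(\pi_i\sqrt n)$. The expected number of terms is at most $n\pi_i$, so they contribute at most $2\eta\sqrt n$.

In case (ii), $k\le2N_i(t)\le2\eta n\pi_i$ and $T_{i,k}\ge T_{i,1}+\ell$. Since $N_i(a_i)=0$, (9) bounds the term by

$$
\frac4k\Big(U\,1\{T_{i,k}\ge T_{i,1}+\ell\}+U_k\Big),
$$

where

$$
U=\|Z_i(T_{i,1})-Z_i(a_i)\|,\qquad U_k=\max_{T_{i,1}\le s\le T_{i,k}}\|Z_i(s)-Z_i(T_{i,1})\| .
$$

Both are taken to be zero if $T_{i,1}>n$. By (12) and (13), $EU_k\le3\gamma^{-1}(rk\bar q_i/\pi_i)^{1/2}$. Therefore

$$
\sum_{k\le2\eta n\pi_i}\frac4kEU_k\le C\gamma^{-1}\sqrt{\eta nr\bar q_i}.
$$

To treat $U$, condition on the whole state sequence. The increments $\xi_s$ with $a_i\le s<T_{i,1}$ are then centered, because $\lambda_s\ne i$. There are fewer than $\ell$ of them, each has Euclidean norm at most $\gamma^{-2}$, and nonadjacent ones are independent. So the conditional mean of $U$ is at most $\gamma^{-2}\sqrt{3r\ell}$. By (13) with $q=1$ and Markov's inequality,

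$$
\Pr(T_{i,1}<\infty,\ T_{i,k}\ge T_{i,1}+\ell)\le\min\Big(1,\frac k{\pi_i\ell}\Big)\le\Big(\frac k{\pi_i\ell}\Big)^{1/4}.
$$

The contribution of $U$ is therefore at most

$$
\gamma^{-2}\sqrt{3r\ell}\sum_{k\le2\eta n\pi_i}\frac4k\Big(\frac k{\pi_i\ell}\Big)^{1/4}\le C\gamma^{-2}(r^2\ell\,\eta n)^{1/4}\le C\gamma^{-2}\sqrt{\eta n}.
$$

Summing all contributions over $i$ and dividing by $n$ gives (11). Q.E.D.

### C. ACCURACY OF THE RESULTING FORECASTS

**Theorem 2.4:** Let $\delta\le\eta\le1/2$. To each description $\sigma$ one can attach a forecast $g^\sigma$ so that, for every $(\pi,P)$, the description $\sigma^*$ of Lemma 2.3 satisfies

$$
\overline E\langle g_t^{\sigma^*}-b_t\rangle\le C\gamma^{-8}\eta^{1/4}. \tag{14}
$$

**Proof:** Put

$$
m=\lceil32\gamma^{-4}\log(1/\delta)\rceil,\qquad M=m+1+\lceil32\gamma^{-4}\log(r/\delta)\rceil .
$$

Then $\rho^m\le\delta$ and $\rho^{M-m-1}\le\delta/r$. Also $m\le C\gamma^{-4}/\delta$ and $Mr/n\le C\gamma^{-4}\delta^{3/2}$.

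For $t\le M$ let $g_t^\sigma$ be uniform. For $t>M$, let $g_t^\sigma$ be the predictor computed from $(\bar b_{t-m},P_{t-M}^\sigma)$ on the observations $x_{t-m}^{t-1}$. Define $g_t^*$ in the same way from $P_{t-M}^*$. It equals $g_t^{\sigma^*}$ unless $t-M\in\mathcal E$.

Fix $t>M$ and put $t_0=t-M+1$. Because $P_{t-M}^*$ depends on hidden states, we compare $g_t^*$ first with a predictor which is given those states. For $s\ge t_0$, let $u_s$ be the law of $\lambda_s$ given $\mathcal H_{t_0}$ and $x_1^{s-1}$.

Apply (5) conditionally on $\mathcal H_{t_0}$, with $P'=P$ and initial vector $b_{t_0}$. Here $u_{t_0}$ is the point mass at $\lambda_{t_0}$, so $v_s\ge b_{t_0}(\lambda_{t_0})u_s$. Also $E\,b_{t_0}(\lambda_{t_0})^{-1/2}\le\sqrt r$. By (4), for $s\ge t-m$,

$$
E\|b_s-u_s\|^{1/2}\le\sqrt{2r}\,\rho^{s-t_0}\le\delta .
$$

In particular,

$$
E\langle b_t-u_t\rangle\le\sqrt\delta,\qquad E\|b_{t-m}-u_{t-m}\|\le\sqrt2\,\delta . \tag{15}
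$$

Now condition on $\mathcal H_{t_0}$ and $x_1^{t-m-1}$. This fixes $P_{t-M}^*$, $\bar b_{t-m}$ and $u_{t-m}$, so (6) applies to $\langle g_t^*-u_t\rangle$. Take expectations, sum over $t>M$ and divide by $n$, using Jensen's inequality for the square roots.

For each $s<m$, (11) with $j=M-m+s$ bounds the resulting average of $e_s$ by

$$
\bar e=C\gamma^{-4}\delta\sqrt\eta .
$$

By (8) and (15), the average of $E\|\bar b_{t-m}-u_{t-m}\|$ is at most $C\gamma^{-1}\sqrt\delta$. Adding the times $t\le M$, the exceptional times, and the first bound in (15), we obtain

$$
\overline E\langle g_t^{\sigma^*}-b_t\rangle\le\frac Mn+\eta+\sqrt\delta+\frac2{\sqrt\delta}\Big(\delta+32\gamma^{-4}\sqrt{2\bar e}\Big)+C\gamma^{-1}\sqrt\delta+2m\bar e .
$$

Since $\delta\le\eta$, every term is at most $C\gamma^{-8}\eta^{1/4}$. Q.E.D.

## III. ADAPTIVE DECISION MAKING

### A. THE DECISION PROCEDURE

We need one forecast that passes many statistical tests at once. The next lemma is a version of the defensive forecasting method, which goes back to Levin; see [10, 11].

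A *test* is a sequence of functions $\psi_t(p,x)$ with values in $[-2,2]$. Each may also depend on $x_1^{t-1}$, is jointly measurable, and is continuous in the probability vector $p$. Given a forecast $(p_t)$, put

$$
\tilde\psi_t=\psi_t(p_t,x_t)-\int\psi_t(p_t,x)\,p_tf(x)\,d\mu(x),\qquad V_t=\int\psi_t(p_t,x)^2\,p_tf(x)\,d\mu(x).
$$

**Lemma 3.1:** Let $\psi^\alpha$ be countably many tests. Let $\theta_\alpha\in(0,1/4]$, and let $w_\alpha>0$ satisfy $\sum_\alpha w_\alpha\le1$. There is a forecast $(p_t)$ such that, for every $(\pi,P)$ and every random index $\alpha$,

$$
\overline E\big[\theta_\alpha\tilde\psi_t^\alpha-\theta_\alpha^2V_t^\alpha\big]\le\frac{1+E\log(1/w_\alpha)}n . \tag{16}
$$

The index may depend on all the states and observations.

**Proof:** Define

$$
W_t=\sum_\alpha w_\alpha\exp\sum_{s=1}^t\big(\theta_\alpha\tilde\psi_s^\alpha-\theta_\alpha^2V_s^\alpha\big).
$$

Suppose $p_1,\dots,p_{t-1}$ have been chosen. Let $H_i(p)$ be the integral of $W_t/W_{t-1}$ with respect to $F_i(dx_t)$ when $p_t=p$. It is continuous in $p$ by bounded convergence. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\sum_ip(i)H_i(p)\le1$.

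Thus every $p$ lies in one of the closed sets $\{H_i\le1\}$ with $p(i)>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed subsets of the simplex with this covering property have a common point.

Let $p_t$ be the first member of a fixed dense sequence in the simplex for which $\max_iH_i(p_t)<1+1/n$. This choice exists by continuity and is measurable. For every $(\pi,P)$,

$$
E(W_t\mid x_1^{t-1})=W_{t-1}\sum_ib_t(i)H_i(p_t)\le(1+1/n)W_{t-1}.
$$

Hence $E\log W_n\le\log EW_n\le1$. Bounding $W_n$ below by its term of index $\alpha$ gives (16). Q.E.D.

**Theorem 3.2:** Suppose $\gamma>0$. For each $n$ there is an estimate $\hat\beta=\hat\beta(x_1^n)$, constructed from $F_1,\dots,F_r$ alone, with the following property. For every stationary pair $(\pi,P)$ and every loss with values in $[0,1]$, a rule $\hat a$ which is Bayes against $\hat\beta$ satisfies

$$
0\le R_n(\hat a,P)-R_n(P)\le R_n(\hat a,P)-R(P)\le E\|\hat\beta-\beta_n^\infty\|\le C\,\frac r\gamma\sqrt{\frac{\log(2/\gamma)}n}.
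$$

**Proof:** Put $\chi=\log(2/\gamma)$. The assertion is trivial if $\delta>1/2$. For $\delta\le1/2$ we first construct a forecast with

$$
\overline E\|(p_t-b_t)f\|\le C\delta\sqrt\chi . \tag{17}
$$

Let $\eta_j=\gamma^{32}16^{-j}$. If $\delta>\eta_1$, then $\log(1/\delta)\le32\chi$, and $p=\bar b$ satisfies (17). Otherwise let $J\ge1$ be the largest integer with $\eta_J\ge\delta$.

*The levels.* For $1\le j\le J$, level $j$ consists of the forecasts of Theorem 2.4 with $\eta=\eta_j$, and their weights $w_j$. Level $J+1$ is the set $\mathcal Q$ with uniform weights.

For a given $(\pi,P)$, let $\sigma_j^*$ be the index supplied at level $j$ by Lemma 2.3, or by Lemma 2.1 at the last level. Let $g^j$ be the corresponding forecast. Then, for $1\le j\le J+1$,

$$
\overline E\langle(g_t^j-b_t)f\rangle\le C2^{-j},\qquad E\log\frac1{w_j(\sigma_j^*)}\le Cjr^2\chi . \tag{18}
$$

For $j\le J$ this follows from (14) and (10). For $j=J+1$ it follows from Lemma 2.1 and $\eta_{J+1}<\delta\le\eta_J$.

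*The tests.* We use smoothed signs of differences of densities, in the spirit of Yatracos [12], and chain them across levels, as is done for sequential prediction in [13]. Let $\operatorname{cl}(y)=\max(-1,\min(1,y))$. For probability vectors $g,p$ put

$$
\phi_g(p,x)=\operatorname{cl}\left(\frac{(g-p)f(x)}{\delta\,[pf(x)+1/r]}\right).
$$

This is continuous in $p$. We have $y\operatorname{cl}(y/c)\ge|y|-c/4$ for $c>0$, and $\int(pf+1/r)\,d\mu=2$. Hence

$$
\int\phi_g(p,\cdot)\,(g-p)f\,d\mu\ge\|(g-p)f\|-\delta/2 . \tag{19}
$$

Since $\operatorname{cl}$ is bounded by one and has Lipschitz constant one,

$$
\int[\phi_g(p,\cdot)-\phi_{g'}(p,\cdot)]^2\,pf\,d\mu\le4\langle(g-g')f\rangle . \tag{20}
$$

For each index $\sigma$ of level $1$, take the test $\phi_{g_t^\sigma}$ with weight $w_1(\sigma)/2$. For $2\le j\le J+1$, and each pair of indices $\sigma,\sigma'$ of levels $j,j-1$, take the test $\phi_{g_t^\sigma}-\phi_{g_t^{\sigma'}}$ with weight $2^{-j}w_j(\sigma)w_{j-1}(\sigma')$. To the tests of level $j$ assign

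$$
\theta_j=2^{j/2}\delta\sqrt\chi\le2^{(J+1)/2}16^{-J}\gamma^{32}\sqrt\chi\le1/4 .
$$

Let $(p_t)$ be the forecast given by Lemma 3.1. It does not depend on $(\pi,P)$.

*Proof of (17).* Let $\psi^j$ be the test of level $j$ selected by the starred indices. By (18), (20) and subadditivity, $\overline EV_t^j\le C2^{-j}$ for $j\ge2$. For $j=1$ the same bound holds because $V_t^1\le1$. Now (16) and (18) give

$$
\overline E\tilde\psi_t^j\le C\theta_j2^{-j}+\frac{Cj\delta^2\chi}{\theta_j}\le Cj2^{-j/2}\delta\sqrt\chi . \tag{21}
$$

On every sample path the selected tests add up to $\phi_{g_t}$, where $g=g^{J+1}$. The index of this last forecast is nonrandom, so $g_t$ is a function of $x_1^{t-1}$. Therefore, by (19),

$$
E\Big(\sum_j\tilde\psi_t^j\,\Big|\,x_1^{t-1}\Big)=\int\phi_{g_t}(p_t,\cdot)\,(b_t-p_t)f\,d\mu\ge\|(b_t-p_t)f\|-2\|(g_t-b_t)f\|-\delta/2 .
$$

Take expectations and average over $t$. Then (7), (21) and $\sum_jj2^{-j/2}<\infty$ give (17).

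*Passage to time $n$.* Following [6], we average over suffixes of the record:

$$
\hat b=\frac1n\sum_{t=1}^np_t(x_{n-t+1}^{n-1}),\qquad \hat\beta=B(\hat b,x_n).
$$

By convexity and stationarity,

$$
E\|(\hat b-b_n^\infty)f\|\le\overline E\|(p_t-b_t)f\|+\overline E\|(b_t-b_t^\infty)f\| .
$$

The expected relative entropies of $b_t^\infty f$ with respect to $b_tf$, for $1\le t\le n$, add up to the mutual information between $x_1^n$ and $x_{-\infty}^0$. This is at most $\log r$, because the two are independent given $\lambda_1$. By Pinsker's inequality the last term is at most $\sqrt{2\log r/n}\le\delta$.

Thus $E\|(\hat b-b_n^\infty)f\|\le C\delta\sqrt\chi$, and Lemma 1.1 completes the proof. Q.E.D.

### B. REMARKS

The rule of Theorem 3.2 is not claimed to be computationally efficient. A simpler rule substitutes estimates of $\pi$ and $P$ into the posterior law based on the whole record. Raviv asked whether that posterior merges with the true one, almost surely or in probability [1, Eq. (63)].

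The next theorem gives convergence in probability. It applies to his estimates, which are consistent for regular chains [1, Sec. II]. Neither the entries of $P$ nor the densities $f_i$ need be positive. We do not decide the almost sure version.

**Theorem 3.3:** Suppose $\gamma>0$, and let $(\pi,P)$ be a stationary pair. Let $(\hat\pi_n,\hat P_n)$ be random pairs, each a probability vector and a stochastic matrix, which tend to $(\pi,P)$ in probability. Let $\beta'_n$ be the posterior law of $\lambda_n$ given $x_1^n$, computed from $(\hat\pi_n,\hat P_n)$. Then $\|\beta'_n-\beta_n\|\to0$ in probability. If the estimates depend only on $x_1^n$, a rule which is Bayes against $\beta'_n$ is asymptotically optimal.

**Proof:** For an integer $k\ge1$ put $z=\rho^{k/3}$. Let $\mathcal U_k$ be the set of pairs $(\pi',P')$ such that $\pi'$ and each row of $P'$ are within $\epsilon_k$ in norm of their true values. Choose $\epsilon_k>0$ nonincreasing in $k$, and so small that $2k\epsilon_kr^k\le z^4$ and that $\pi'\ge\pi/2$ and $P'\ge2^{-1/k}P$ on $\mathcal U_k$. Write $b'_t$ for the predictor computed from $(\pi',P')$, starting at time $1$.

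*One block.* Fix $t$. For $s\ge t$, let $u_s$ be the law of $\lambda_s$ given $\mathcal H_t$ and $x_1^{s-1}$, and put $u=u_{t+k}$. Define

$$
G=\prod_{s=t}^{t+k-1}\frac1{u_sf(x_s)},\qquad \Pi'=G\,D(x_t)P'\cdots D(x_{t+k-1})P',\qquad v=b'_t\Pi' .
$$

Let $\Pi$ be the matrix $\Pi'$ for $P'=P$. On $\mathcal U_k$, each row of $\Pi'-\Pi$ has norm at most $k\epsilon_kG$, and

$$
b'_{t+k}=v/\|v\|,\qquad \|v\|\le G,\qquad v\ge\tfrac12b'_t(\lambda_t)\,u . \tag{22}
$$

Since $\mu$ has mass $r$,

$$
E(G\mid\mathcal H_t)\le r^k,\qquad E\big(G/u(\lambda_{t+k})\mid\mathcal H_t\big)\le r^{k+1}.
$$

Let $\Omega$ be the event that

$$
\max_id_u(\Pi(i))\le z^3/2,\qquad k\epsilon_kG\le z^3/2,\qquad u(\lambda_{t+k})\ge4z .
$$

By (5) with $P'=P$, $E(d_u(\Pi(i))^{1/2}\mid\mathcal H_t)\le z^3$. Given $\mathcal H_t$, the three requirements therefore fail with probabilities at most $2rz$, $z$ and $4rz$. So $\Pr(\Omega^c\mid\mathcal H_t)\le7rz$. On $\Omega$ we have $d_u(v)\le z^3$, simultaneously for all pairs in $\mathcal U_k$.

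*The true state retains weight.* Put $Y_t=\sup_{\mathcal U_k}1/b'_t(\lambda_t)$. It is $\mathcal H_t$-measurable, and it is finite almost surely by the lower bounds on $\pi'$ and $P'$. By (22),

$$
1/b'_{t+k}(\lambda_{t+k})\le2Y_t\|v\|/u(\lambda_{t+k}).
$$

On $\Omega$, if $\|v\|\le z^2$, this is at most $zY_t$. If instead $\|v\|>z^2$, then (4) gives $\|b'_{t+k}-u\|\le2z$, and so $b'_{t+k}(\lambda_{t+k})\ge2z$. Hence

$$
Y_{t+k}\le\zeta Y_t+1/z,
$$

where $\zeta=z$ on $\Omega$ and $\zeta=2G/u(\lambda_{t+k})$ elsewhere. The Schwarz and Jensen inequalities give

$$
E(\zeta^{1/(2k)}\mid\mathcal H_t)\le\rho^{1/6}+(7rz)^{1/2}(2r^{k+1})^{1/(2k)} .
$$

Fix $k=k_0$ so large that the right side is a number $\theta<1$. Iterating,

$$
E\big(Y_{t+jk}^{1/(2k)}\mid\mathcal H_t\big)\le Y_t^{1/(2k)}+\frac{\rho^{-1/6}}{1-\theta}\qquad(1\le t\le k,\ j\ge0).
$$

Thus the sequence $(Y_t)$ defined with $k_0$ is bounded in probability.

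*Conclusion.* Keep this sequence, and apply the one-block argument with any $k\ge k_0$ and $t=n-k$. By (22), $\|v\|\ge1/(2Y_{n-k})$. On $\Omega$, (4) then gives $\|b'_n-u\|\le4z^3Y_{n-k}$ for all pairs in $\mathcal U_k$, including the true pair. Hence, with probability at least $1-7rz$,

$$
\sup_{\mathcal U_k}\|b'_n-b_n\|\le8z^3Y_{n-k}.
$$

The estimates lie in $\mathcal U_k$ with probability tending to one. Letting $n\to\infty$ and then $k\to\infty$, we see that the predictor computed from them differs from $b_n$ by an amount tending to zero in probability.

Since $E[1/b_nf(x_n)]\le r$, (3) gives the same conclusion for the posterior laws. The last assertion follows from (2), bounded convergence, and $R_n(P)\to R(P)$. Q.E.D.

### C. EXAMPLE

The following example, analyzed by Assouad's method [14], shows that none of the three factors $r$, $1/\gamma$ and $n^{-1/2}$ in (1) can be reduced in general.

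**Theorem 3.4:** Let $r\ge2$ and $0<\gamma\le1/2$. There are a finite channel with modulus $\gamma$ and a zero–one loss with two actions such that, for all $n\ge2$ and every rule $\hat a$,

$$
\sup_{(\pi,P)}\big[R_n(\hat a,P)-R_n(P)\big]\ge\frac1{120}\min\Big(1,\frac r{\gamma\sqrt n}\Big).
$$

**Proof:** Put $k=\lfloor r/2\rfloor$. The states are the pairs $(y,s)$ with $y\in\{1,\dots,k\}$ and $s=\pm1$. If $r$ is odd, add a state which has its own output symbol and which the chains below never enter.

The channel shows $y$ exactly. It erases $s$ with probability $1/2$. Otherwise it shows a sign which equals $s$ with probability $1/2+\gamma$. The action is a guess of $s$, and an error costs one.

Let a vector $v$ have entries $v_+,v_-$ at the two states with a given $y$. Their contribution to $\|vf\|$ is

$$
\tfrac12|v_++v_-|+\tfrac12\max\big(|v_++v_-|,\ 2\gamma|v_+-v_-|\big)\ge\gamma(|v_+|+|v_-|),
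$$

with equality when $v_+=-v_-$. So the modulus is $\gamma$.

Put $\Delta=\frac15\min(1,k/(\gamma\sqrt n))$. For an array $\omega\in\{-1,1\}^{k\times k}$, let the $y_t$ be independent and uniform. Given them, let the $s_t$ be independent with means $\Delta\,\omega(y_{t-1},y_t)$. Then $(y_t,s_t)$ is a stationary Markov chain.

The event $A_{ij}$ that $(y_{n-1},y_n)=(i,j)$ and that $s_n$ is erased has probability $1/(2k^2)$. On it the optimal guess is $\omega(i,j)$, and the other guess has conditional excess loss $\Delta$.

Condition on $A_{ij}$, and compare two arrays that differ only at $(i,j)$. The expected number of times $1\le t<n$ with $(y_{t-1},y_t)=(i,j)$ is at most $n/k^2+1$. Each contributes

$$
\gamma\Delta\log\frac{1+2\gamma\Delta}{1-2\gamma\Delta}\le6\gamma^2\Delta^2
$$

to the relative entropy between the two conditional laws of $(y_0,x_1^n)$. The total is at most $3/10$. By Pinsker's inequality the total variation distance is less than $1/2$.

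Now choose $\omega$ uniformly. Given $A_{ij}$, any rule differs from $\omega(i,j)$ with probability at least $1/4$. Summing over $(i,j)$, the average excess risk is at least $\Delta/8$. Since $k\ge r/3$, the theorem follows. Q.E.D.

For fixed $\gamma\le1/2$, Theorems 3.2 and 3.4 show that, in the worst case, order $r^2/\varepsilon^2$ observations are necessary and sufficient for a small excess loss $\varepsilon$. Whether the factor $\sqrt{\log(2/\gamma)}$ is needed as $\gamma\to0$ remains open.
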